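# A One-Slot Proof of Stability and Fairness for Imperfect Pick-and-Compare Control of Multi-hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Eryilmaz, Ozdaglar, Shah and Modiano proved stability and fairness bounds for a cross-layer scheme with an unreliable scheduler. Given the past, this scheduler picks an optimal schedule with probability at least $\delta$. It then makes a comparison that has relative error $\gamma$ and fails with probability at most $\psi$. We give a short, self-contained proof of their theorem. Subtracting a multiple of the previous schedule's weight from the quadratic Lyapunov function reduces the analysis to a single slot, with no frames or stopping times.**

**The proof also gives more. Suppose that the network is connected, $\psi<\delta$, and the congestion control parameter is $K\ge1$. Then the mean backlog is $O(K)$, and the utility is at most $O(1/K)$ below that of any rate vector that respects the sources' rate cap and lies in the capacity region scaled by $(1-\gamma)(1-\psi/\delta)$. No larger factor is valid for all such schemes under general interference models.**

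## I. Introduction

The max-weight policy of Tassiulas and Ephremides [12] is throughput-optimal, but it solves a global optimization problem in every slot. Tassiulas [11] showed that it is enough to pick a random schedule and keep it when it outweighs the current one. In a distributed implementation, even this comparison may be inexact or may fail.

Eryilmaz, Ozdaglar, Shah and Modiano [1] combined such a scheduler with backpressure routing and a congestion controller with parameter $K$. Their main theorem [1, Theorem 2] bounds the mean backlog by $O(K)$. It also shows that the utility is at most $O(1/K)$ below the optimum over the capacity region shrunk by $\varepsilon$ in each coordinate, whenever
$$\varepsilon/d_{\max}>\gamma+\sqrt{\psi/\delta}.$$
Here $d_{\max}$ is the maximum degree, and the sources' rate cap must admit that optimum.

This paper makes three contributions.

First, we prove that theorem by a one-slot drift computation. The only probabilistic estimate about the scheduler is a union bound on two events.

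Second, the same computation replaces $\sqrt{\psi/\delta}$ by $\psi/\delta$. More precisely, for a connected network and $\psi<\delta$, the scheme competes with all rates below the cap in the capacity region scaled by $(1-\gamma)(1-\psi/\delta)$.

Third, an example on a star shows that this factor cannot be increased for the class of schemes as a whole.

The closest earlier argument is that of Modiano, Shah and Zussman [9], which [1] extends. In [1], time is divided into frames, and each frame is cut at two stopping times: the first optimal pick and the next failed comparison. The three pieces are estimated separately, and the frame length is then optimized, which produces the square root. The frame estimate is finally combined with the congestion controller and transferred back to individual slots. None of these steps is needed here.

Other arguments are available when comparisons never fail. Tassiulas [11] adds to the quadratic Lyapunov function the squared gap between the optimal and current weights, and Leonardi [6] generalizes this construction. Giaccone, Prabhakar and Shah [3] bound the expected gap by a constant; see also [4] for heavy-traffic results in this setting. These gap arguments follow the optimal weight through time. Moreover, a failed comparison can open a gap proportional to the backlog, so a constant bound is not available for the present problem. Our correction term is linear and does not contain the optimal weight, which we never have to compare at two different times.

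Several ideas that we use are due to others. Including the schedule in the Lyapunov function goes back to [11], and correcting a Lyapunov function for memory is in the spirit of the perturbed Lyapunov method [5]. The passage from drift to utility is the drift-plus-penalty argument of [10], [2], also used in [1]. Scaled capacity regions serve as benchmarks for imperfect schedulers in [7], [2]. Lotfinezhad, Liang and Sousa [8] obtained a throughput fraction of a similar product form, by a multi-slot analysis of single-hop flows over time-varying channels. What we add is the particular function (8) and the matching inequality of Lemma 1.

Sections II and III set out the model and the scheme. Section IV contains the proof, and Section V the example. We do not revisit the distributed protocols of [1] or their message counts.

We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\mathbf 1$ for the all-ones vector, and $z^+=\max(z,0)$. Vector inequalities are componentwise.

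## II. System Model and Goal

We use the model of [1]. The network is a connected graph with $N\ge2$ nodes and maximum degree $d_{\max}$. Certain pairs of links interfere, and $\mathcal S$ is the family of link sets that contain no interfering pair. Flows and queues are indexed by the set $\mathcal I$ of pairs $(n,d)$ of distinct nodes. At the start of slot $t$, node $n$ holds a backlog $Q_n^{(d)}[t]\ge0$ for destination $d$, with $Q_d^{(d)}\equiv0$. We assume $\mathbb E\|\mathbf Q[0]\|^2<\infty$. The exogenous arrivals in slot $t$ are $\mathbf X[t]\ge\mathbf 0$.

In each slot a set of links in $\mathcal S$ is activated. Each active link is assigned a direction and a destination, and carries at most one unit of the corresponding traffic. Let $\mathbf S_{out}[t]$ and $\mathbf S_{in}[t]$ count the active links leaving and entering each queue. Their entries lie in $[0,d_{\max}]$, and
$$\mathbf Q[t]-\mathbf S_{out}[t]\ \le\ \mathbf Q[t+1]\ \le\ (\mathbf Q[t]-\mathbf S_{out}[t])^++\mathbf X[t]+\mathbf S_{in}[t].\tag{1}$$
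The *net service vector* is $\mathbf s[t]=\mathbf S_{out}[t]-\mathbf S_{in}[t]$, and $\mathbf s[-1]$ is that of an arbitrary initial schedule. The *optimal weight* for a backlog vector $\mathbf q\ge\mathbf0$ is
$$W^\star(\mathbf q)=\max_{S\in\mathcal S}\ \sum_{(n,m)\in S}\max_d\big|q_n^{(d)}-q_m^{(d)}\big|.\tag{2}$$

*Definition 1 (Stability and Capacity Region):* The network is *stable* if, for every $i\in\mathcal I$,
$$\bar q_i:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q_i[t]<\infty .$$
The *capacity region* $\mathcal C$ consists of the long-run mean arrival rate vectors for which some policy makes the network stable. For $a>0$, we write $a\mathcal C$ for the set of $\mathbf x\ge\mathbf 0$ such that $\mathbf x\le a\mathbf y$ for some $\mathbf y\in\mathcal C$.

Since the graph is connected, $\kappa\mathbf 1\in\mathcal C$ for all small $\kappa>0$: fix a path for each flow and serve the hops one at a time in rotation. We need one other standard fact, due to [12] and proved in the Appendix for completeness.

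*Proposition 1:* Every $\mathbf y\in\mathcal C$ satisfies $\mathbf y\le d_{\max}\mathbf 1$ and
$$\langle\mathbf q,\mathbf y\rangle\le W^\star(\mathbf q)\qquad\text{for all }\mathbf q\ge\mathbf0.\tag{3}$$

Each flow $i$ has a concave, nondecreasing, continuous utility $\mathcal U_i:[0,\infty)\to[-\infty,\infty)$ that is finite on $(0,\infty)$. In particular, logarithmic utilities are allowed. Put
$$\mathcal U(\mathbf x)=\sum_{i\in\mathcal I}\mathcal U_i(x_i),\qquad \bar{\mathbf x}[T]=\frac1T\sum_{t<T}\mathbb E\,\mathbf X[t].$$
The goal is to keep the network stable while making $\mathcal U(\bar{\mathbf x}[T])$ large.

## III. Generic Cross-layer Scheme

Let $\mathcal F_t$ be the history before the decisions of slot $t$. It determines $\mathbf Q[t]$ and $\mathbf s[t-1]$. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal F_t$.

*Definition 2 (Generic Cross-layer Scheme [1]):* Fix $\delta\in(0,1]$, $\gamma,\psi\in[0,1)$ and $K,M>0$. A $(\delta,\gamma,\psi)$ scheme has three components.

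ROUTING. An active link $(n,m)$ serves a destination that maximizes $|Q_n^{(d)}[t]-Q_m^{(d)}[t]|$, from the longer queue to the shorter. The weight $\langle\mathbf Q[t],\mathbf s[t]\rangle$ is the sum of these maxima over the active links, so
$$\langle\mathbf Q[t],\mathbf s[t]\rangle\ge0.\tag{4}$$

SCHEDULING. The PICK step draws a candidate from $\mathcal S$. Its net service vector $\mathbf r[t]$ under the routing rule satisfies
$$\mathbb P_t\big(\langle\mathbf Q[t],\mathbf r[t]\rangle=W^\star(\mathbf Q[t])\big)\ge\delta.\tag{5}$$
The UPDATE step then selects the active links so that
$$\mathbb P_t\Big(\langle\mathbf Q[t],\mathbf s[t]\rangle\ge\max\big\{\langle\mathbf Q[t],\mathbf s[t-1]\rangle,\ (1-\gamma)\langle\mathbf Q[t],\mathbf r[t]\rangle\big\}\Big)\ge1-\psi.\tag{6}$$

CONGESTION CONTROL. Each flow $i$ injects
$$X_i[t]\in\arg\max_{0\le z\le M}\big(K\,\mathcal U_i(z)-z\,Q_i[t]\big).\tag{7}$$

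*Remark 1:* The conditioning in (5) and (6) is implicit in [1], where it is used to estimate the stopping times. No independence between the two events is assumed. If the old links are rerouted according to $\mathbf Q[t]$ before the comparison, their weight can only increase, so (6) covers that convention too.

## IV. Analysis

Define
$$\alpha=(1-\gamma)\Big(1-\frac\psi\delta\Big),\qquad\theta=\frac{1-\delta}{\delta},$$
and take as Lyapunov function
$$V[t]=\tfrac12\|\mathbf Q[t]\|^2-\theta\,\langle\mathbf Q[t],\mathbf s[t-1]\rangle.\tag{8}$$
Completing the square shows that $V[t]$ differs from $\frac12\|\mathbf Q[t]-\theta\,\mathbf s[t-1]\|^2$ by a bounded amount. In particular, $V$ is bounded below. Informally, $V$ measures the backlog that would remain if the inherited schedule ran for $\theta$ more slots, the mean wait for a success of probability $\delta$.

The first theorem concerns scheduling and routing alone. It says that $V$ drifts as the usual quadratic function would under a scheduler that always attains a fraction $\alpha$ of the optimal weight.

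***Theorem 1:*** Let $\psi<\delta$, assume (4)–(6), and let the arrivals have finite second moments. Then, for every $\mathbf y\in\mathcal C$ and every $t$,
$$\mathbb E_t\big[V[t+1]-V[t]\big]\le\mathbb E_t\Big[\langle\mathbf Q[t],\mathbf X[t]-\alpha\mathbf y\rangle+\frac1\delta\big\|\mathbf X[t]+d_{\max}\mathbf 1\big\|^2\Big].\tag{9}$$

*Proof:* Abbreviate $\mathbf Q=\mathbf Q[t]$ and $\mathbf X=\mathbf X[t]$, and put
$$w=\langle\mathbf Q,\mathbf s[t]\rangle,\qquad u=\langle\mathbf Q,\mathbf s[t-1]\rangle,\qquad h=\|\mathbf X+d_{\max}\mathbf 1\|^2 .$$
For $q,a,b\ge0$ we have $((q-a)^++b)^2\le q^2+2q(b-a)+a^2+b^2$. Applying this to each coordinate of (1) gives
$$\tfrac12\|\mathbf Q[t+1]\|^2-\tfrac12\|\mathbf Q\|^2\le\langle\mathbf Q,\mathbf X\rangle-w+h .$$
By (1), queue $i$ changes by at most $X_i+d_{\max}$ during the slot. Since $|s_i[t]|\le d_{\max}$,
$$\langle\mathbf Q[t+1],\mathbf s[t]\rangle\ge w-h .$$
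Substituting both bounds in (8) and using $1+\theta=1/\delta$, we obtain
$$V[t+1]-V[t]\le\langle\mathbf Q,\mathbf X\rangle-\frac{w-(1-\delta)u}{\delta}+\frac h\delta .\tag{10}$$
The scheduler controls exactly this combination of $w$ and $u$.

*Lemma 1:* $\ \mathbb E_t[w]\ge(1-\delta)u+\delta\alpha\,W^\star(\mathbf Q)$.

*Proof of Lemma 1:* Let $G$ be the event in (6), and let $H$ be its intersection with the event in (5). Then $\mathbb P_t(G)\ge1-\psi$ and, by the union bound, $\mathbb P_t(H)\ge\delta-\psi>0$. Put $v=(1-\gamma)W^\star(\mathbf Q)$. By (4), $w\ge0$ always. Hence $w\ge u^+$ on $G$, and $w\ge\max(u^+,v)$ on $H$. In terms of indicator functions,
$$w\ge u^+\,I_G+(v-u^+)^+\,I_H .$$
Since $u$ and $v$ are determined by $\mathcal F_t$,
$$\mathbb E_t[w]\ge(1-\psi)u^++(\delta-\psi)(v-u^+)=(1-\delta)u^++(\delta-\psi)v .$$
Finally, $u^+\ge u$ and $(\delta-\psi)(1-\gamma)=\delta\alpha$. ■

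Now take $\mathbb E_t$ in (10), apply Lemma 1, and use $W^\star(\mathbf Q)\ge\langle\mathbf Q,\mathbf y\rangle$ from (3). This gives (9). ■

For traffic without congestion control, Theorem 1 has the following consequence. Part (b) is [1, Theorem 1], with the state read at the start of the slot. Neither part is used below, so the proof is left to the Appendix.

*Corollary 1:* Assume (4)–(6). Let the vectors $\mathbf X[t]$ be identically distributed, each independent of $\mathcal F_t$, with mean $\boldsymbol\lambda$ and finite second moments.

(a) If $\psi<\delta$ and $\boldsymbol\lambda+\eta\mathbf 1\in\alpha\mathcal C$ for some $\eta>0$, the network is stable.

(b) If $\boldsymbol\lambda+\varepsilon\mathbf 1\in\mathcal C$ and $\rho:=\varepsilon/d_{\max}-\gamma-\sqrt{\psi/\delta}>0$, there are an integer $T\ge1$ and a constant $B_1$ such that, for all $t$,
$$\mathbb E_t\big[\|\mathbf Q[t+T]\|^2-\|\mathbf Q[t]\|^2\big]\le-d_{\max}\,\rho\,T\,\|\mathbf Q[t]\|_1+B_1 .$$

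We now add the congestion controller.

***Theorem 2:*** Consider any $(\delta,\gamma,\psi)$ scheme with $\psi<\delta$ on a connected network. Let $C_2=N^2(M+d_{\max})^2/\delta$. There is a finite constant $C_1$, independent of $K$, such that
$$\sum_{i\in\mathcal I}\bar q_i\le C_1K\qquad\text{for all }K\ge1.\tag{11}$$
Moreover, for all $K>0$ and all $\mathbf x\in\alpha\mathcal C$ with $\mathbf x\le M\mathbf 1$,
$$\liminf_{T\to\infty}\ \mathcal U(\bar{\mathbf x}[T])\ge\mathcal U(\mathbf x)-\frac{C_2}{K}.\tag{12}$$

*Proof:* Take any $\mathbf x\in[0,M]^{\mathcal I}$, $\mathbf y\in\mathcal C$ and $\eta\ge0$ such that $\mathcal U(\mathbf x)$ is finite and $\mathbf x+\eta\mathbf 1\le\alpha\mathbf y$. By (7),
$$\langle\mathbf Q[t],\mathbf X[t]-\mathbf x\rangle\le K\big(\mathcal U(\mathbf X[t])-\mathcal U(\mathbf x)\big).$$
Together with $\mathcal U(\mathbf X[t])\le\mathcal U(M\mathbf 1)$, this also shows that $\mathcal U(\mathbf X[t])$ is integrable. The last term in (9) is at most $C_2$, so
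$$\mathbb E\,V[t+1]-\mathbb E\,V[t]\le C_2+K\big(\mathbb E\,\mathcal U(\mathbf X[t])-\mathcal U(\mathbf x)\big)-\eta\,\mathbb E\|\mathbf Q[t]\|_1 .$$
Average over $t<T$ and apply Jensen's inequality to $\mathcal U$. Since $V$ is bounded below and $\mathbb E\,V[0]$ is finite,
$$\frac\eta T\sum_{t<T}\mathbb E\|\mathbf Q[t]\|_1+K\big(\mathcal U(\mathbf x)-\mathcal U(\bar{\mathbf x}[T])\big)\le C_2+O(1/T).\tag{13}$$

Taking $\eta=0$ gives (12), which is trivial in the remaining case $\mathcal U(\mathbf x)=-\infty$.

For (11), fix $\eta\in(0,M]$ so small that $\mathbf y=(2\eta/\alpha)\mathbf 1\in\mathcal C$, and take $\mathbf x=\eta\mathbf 1$. Put $D=\mathcal U(M\mathbf 1)-\mathcal U(\eta\mathbf 1)$. Then (13) gives $\eta\,\bar q_i\le C_2+KD$ for each $i$. Thus (11) holds with $C_1=N^2(C_2+D)/\eta$. ■

It remains to express this result in the terms of [1].

*Definition 3 ($\varepsilon$-fair Allocation):* Let $\mathcal C(\varepsilon)=\{\mathbf x\ge\mathbf0:\mathbf x+\varepsilon\mathbf 1\in\mathcal C\}$. An *$\varepsilon$-fair allocation* $\mathbf x^\star(\varepsilon)$ is a maximizer of $\mathcal U$ over $\mathcal C(\varepsilon)$.

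***Corollary 2 (Theorem 2 of [1]):*** For any $(\delta,\gamma,\psi)$ scheme there are finite constants $C_1,C_2$, independent of $K\ge1$ and of $\varepsilon$, with the following property. If $\varepsilon/d_{\max}>\gamma+\sqrt{\psi/\delta}$ and $\mathbf x^\star(\varepsilon)\le M\mathbf 1$ is an $\varepsilon$-fair allocation, then
$$\sum_{i\in\mathcal I}\bar q_i\le C_1K,\qquad\liminf_{T\to\infty}\ \mathcal U(\bar{\mathbf x}[T])\ge\mathcal U(\mathbf x^\star(\varepsilon))-\frac{C_2}K .$$
When the mean rate vector $\bar{\mathbf x}=\lim_T\bar{\mathbf x}[T]$ exists, as in [1], the lower limit equals $\mathcal U(\bar{\mathbf x})$. The same conclusions hold if the condition on $\varepsilon$ is replaced by $\varepsilon/d_{\max}>\gamma+\psi/\delta$.

*Proof:* Let $\mathbf y=\mathbf x^\star(\varepsilon)+\varepsilon\mathbf 1\in\mathcal C$. Proposition 1 gives $\mathbf y\le d_{\max}\mathbf 1$, so $\varepsilon\le d_{\max}$. Either condition on $\varepsilon$ therefore forces $\psi<\delta$, and hence $\varepsilon/d_{\max}>\gamma+\psi/\delta\ge1-\alpha$. It follows that
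$$\mathbf x^\star(\varepsilon)=\mathbf y-\varepsilon\mathbf 1\le(1-\varepsilon/d_{\max})\,\mathbf y\le\alpha\mathbf y,$$
and Theorem 2 applies. The statement about $\bar{\mathbf x}$ follows from the continuity of $\mathcal U$. ■

*Remark 2:* The side conditions above are already present in [1]. Its Lemma 1 uses $\mathbf x^\star(\varepsilon)\le M\mathbf 1$, and its backlog bound is derived for sufficiently large $K$. Connectivity is no restriction either, since otherwise $\mathcal C(\varepsilon)$ is empty and there is no $\varepsilon$-fair allocation.

*Remark 3:* As in the analysis of [1], we have updated the decisions in every slot. Suppose instead that they are held for stages of $\ell$ slots. Iterating (1) shows that $\mathbf Q/\ell$, observed at stage boundaries, satisfies (1). It also satisfies (4)–(7), with $K/\ell$ in place of $K$. Queues change by a bounded amount within a stage, so the same proof gives Theorem 2 with constants that depend on $\ell$.

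## V. Tightness

We now show that the one-slot analysis loses nothing in the factor $\alpha$. The example lets comparisons fail only in slots where the pick is optimal, which Definition 2 permits.

*Proposition 2:* Let $\psi<\delta$ and $\alpha<\alpha'\le1$. There are a network, utilities, and a $(\delta,\gamma,\psi)$ scheme with $M=1$ for which (12), with $\alpha'\mathcal C$ in place of $\alpha\mathcal C$, fails for all large $K$, whatever the constant $C_2$.

*Proof:* Choose integers $1\le k\le m$ such that $k/m\ge1-\gamma$ and $\beta:=(k/m)(1-\psi/\delta)<\alpha'$. Take a star with $m$ leaves, no interfering pairs, and empty initial queues. Each leaf sends a flow with utility $\log x$ to the center. All other flows have zero utility and inject nothing. Routing ties are resolved in favor of traffic to the center.

The scheduler has two modes. When *on*, it serves the $k$ longest leaf queues. When *off*, as it is initially, it serves none. In each slot it draws an independent uniform variable $\xi\in[0,1]$ and acts as follows.

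- If $\xi\le\psi$, it picks the set of all links and switches off.
- If $\psi<\xi\le\delta$, it picks the set of all links and switches on.
- If $\xi>\delta$, it picks the empty set and keeps its mode.

Condition (5) is clear. The event in (6) occurs whenever $\xi>\psi$. Indeed, if the resulting mode is on, the weight is at least $(k/m)W^\star(\mathbf Q[t])$ and at least that of any $k$ or fewer links. If it is off, then the candidate and the previous schedule are both empty.

The probability $p_t$ of being on in slot $t$ satisfies $p_t=\delta-\psi+(1-\delta)p_{t-1}$, with $p_{-1}=0$. Hence $p_t\le1-\psi/\delta$, and at most $\beta m$ units leave the network per slot in expectation. Therefore
$$\mathbb E\|\mathbf Q[T]\|_1\ge T\big(\|\bar{\mathbf x}[T]\|_1-\beta m\big).$$
For $K\ge1$, (11) now forces $\liminf_T\|\bar{\mathbf x}[T]\|_1\le\beta m$. By concavity,
$$\liminf_{T\to\infty}\ \mathcal U(\bar{\mathbf x}[T])\le m\log\beta .$$
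On the other hand, activating all links supports rate $1$ on each of the $m$ flows. So $\alpha'\mathcal C$ contains a vector below $\mathbf 1$ with utility $m\log\alpha'$. The gap $m\log(\alpha'/\beta)$ is positive and independent of $K$. ■

The condition $\psi<\delta$ is also needed. If $\psi\ge\delta$, a scheduler that picks as above but never switches on satisfies (4)–(6). Each leaf queue then grows without bound, by $\min(1,K/Q_i[t])$ in slot $t$.

## VI. Conclusions

One linear term in the Lyapunov function accounts for the memory of a pick-and-compare scheduler. With this term, the stability and fairness theorem of [1] follows from a one-slot inequality and a telescoping sum. For $\psi<\delta$, the two kinds of comparison error cost the factors $1-\gamma$ and $1-\psi/\delta$, and their product is the exact worst-case fraction over the schemes and interference models considered here.

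## Appendix

*Proof of Proposition 1:* Fix $\mathbf q\ge\mathbf0$ and a policy that stabilizes arrivals of mean rate $\mathbf y$. A transmission over link $(n,m)$ lowers $\langle\mathbf q,\mathbf Q\rangle$ by at most $\max_d|q_n^{(d)}-q_m^{(d)}|$. The transmissions of one slot therefore lower it by at most $W^\star(\mathbf q)$, and so
$$\frac1T\,\mathbb E\langle\mathbf q,\mathbf Q[T]\rangle\ge\langle\mathbf q,\bar{\mathbf x}[T]\rangle-W^\star(\mathbf q).$$
By stability, the left side tends to zero along a subsequence. Since $\bar{\mathbf x}[T]\to\mathbf y$, this proves (3). Taking $\mathbf q$ to be the $i$th unit vector gives $y_i\le d_{\max}$. ■

*Proof of Corollary 1:* (a) By Theorem 1, there is a constant $B$ such that
$$\mathbb E_t\big[V[t+1]-V[t]\big]\le B-\eta\|\mathbf Q[t]\|_1.\tag{14}$$
Take expectations and sum over $t$. Since $V$ is bounded below, $\bar q_i\le B/\eta$ for every $i$.

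(b) Put $\mathbf y=\boldsymbol\lambda+\varepsilon\mathbf 1$. As in the proof of Corollary 2, we have $\psi<\delta$, and so $1-\alpha\le\gamma+\sqrt{\psi/\delta}$. Hence
$$\alpha\mathbf y-\boldsymbol\lambda=\varepsilon\mathbf 1-(1-\alpha)\mathbf y\ge d_{\max}\,\rho\,\mathbf 1,$$
and (14) holds with $\eta=d_{\max}\rho$.

Fix a positive integer $T\ge4\theta/\rho$, and let $O(1)$ denote terms bounded uniformly in $t$ and in the history. By (1), $\mathbb E_t\|\mathbf Q[\tau]\|_1=\|\mathbf Q[t]\|_1+O(1)$ for $t\le\tau\le t+T$. By (8), $\|\mathbf Q[\tau]\|^2$ and $2V[\tau]$ differ by at most $2\theta d_{\max}\|\mathbf Q[\tau]\|_1$. Summing (14) over $T$ slots therefore gives
$$\mathbb E_t\big[\|\mathbf Q[t+T]\|^2-\|\mathbf Q[t]\|^2\big]\le-(2\eta T-4\theta d_{\max})\|\mathbf Q[t]\|_1+O(1).$$
The choice of $T$ gives $4\theta d_{\max}\le\eta T$, which proves the claim. ■
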